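\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\HA}{\mathcal{HA}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\tm}{\widetilde{m}}
\newcommand{\nm}[1]{\|#1\|}

\title{Least Squares Over Boxes Suffices For Learning Holomorphic Hilbert-Valued Functions With Deep Neural Networks}
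\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adcock, Brugiapaglia, Dexter and Moraga proved that ReLU networks can be trained on random samples so as to approximate holomorphic, Hilbert-valued functions of unknown anisotropy at an exponential rate. Their proof rests on compressed sensing. We give a short proof of the same theorem that needs none. The required rate is attained by tensor-product polynomials, that is, by index sets that are boxes, and the number of relevant boxes is at most the number of samples. A union bound therefore reduces the theorem to the stability of least squares on one fixed space. The argument also lowers the oversampling factor from three logarithms to one, and allows the regularization parameter to be zero. The resulting training problem is a finite family of convex problems. In a separate complement we show, using only scalar tail bounds, that a single convex problem achieves the original guarantee as well.
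\end{abstract}

\section{Introduction}

Approximation theorems for Deep Neural Networks (DNNs) usually say that a good network exists. A \emph{practical existence theorem} says more: every minimizer of a specified loss, built from finitely many samples, is a good network. The main result of Adcock, Brugiapaglia, Dexter and Moraga \cite[\S 4]{ABDM} is such a theorem for holomorphic functions with values in a Hilbert space. Its proof draws on three bodies of work.

\textbf{(1)} The restricted isometry property of randomly sampled bounded orthonormal systems \cite{CDTW}. This is the deepest ingredient.

\textbf{(2)} Recovery theory. Restricted isometry is converted into a Hilbert-valued null space property, which is shown to survive perturbation of the matrix and then to give an error bound for the square-root LASSO.

\textbf{(3)} Estimates for Legendre coefficients, for lattice points in simplices and hyperbolic crosses, and for the emulation of polynomials by networks \cite{OSZ,CD,KSU}.

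In this paper we prove the theorem without (1) and (2), and we replace (3) by short direct arguments.

\subsection{Motivations}

Solution maps of parametric PDEs are often holomorphic, with a different degree of smoothness in each variable. If this anisotropy is known, one can fix a polynomial space in advance and use least squares. If it is hidden, one sample must serve every space that might be needed. Compressed sensing provides this uniformity for all index sets of a given cardinality $s$, of which there are exponentially many in $s$. Yet the anisotropy in \cite{ABDM} is described by only $d$ numbers, one for each variable. It is natural to ask whether a much smaller family of index sets will do.

\subsection{Contributions}

Let $m$ be the number of samples, so that the relevant $s$ is roughly $\sqrt{m/2^d}$. Our proof of the theorem of \cite{ABDM}, restated as Theorem \ref{t:main}, consists of three observations.

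\textbf{(a)} A Chebyshev series truncated to a suitable box of at most $s$ indices has the required accuracy.

\textbf{(b)} A box is determined by its top corner. Hence there are at most $2^ds^2\le m$ such boxes, and a union bound over pairs of them costs one logarithm.

\textbf{(c)} The difference of two competitors is supported on two boxes. On such a set, the squares of the orthonormal Legendre polynomials sum to at most $2s^2$. Least squares is therefore stable there with about $s^2\log m$ samples.

The only non-elementary result we quote is the matrix Chernoff inequality. We obtain the error bound, the probability, the uniformity in the target function and the bounds on depth, size and parameters asserted in \cite{ABDM}, over the same range of $m$.

Our class of networks is a union of at most $m$ linear spaces. The statement in \cite{ABDM} allows this, but the class constructed there is a single linear space. Theorem \ref{t:convex} recovers that extra feature at the cost of one elementary lemma. It is not used in the proof of Theorem \ref{t:main}.

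\subsection{Related work}\label{ss:related}

The closest work in method is that of Cohen, Migliorati and Nobile \cite{CMN}. They minimize the least-squares error over all lower (downward closed) sets of size $s$, and combine a union bound with the matrix Chernoff analysis of \cite{CDL}. Our comparison of two competitors follows their Lemma 2. Since lower sets are numerous, their union bound costs an additional factor of $s$ in the sample size, which is too much for the present theorem. Restricting to boxes removes this loss. Boxes were used to treat unknown anisotropy by Temlyakov \cite{Tem18,Tem23}, for periodic functions of finite smoothness and specially constructed points. Our contribution is the observation that these two ideas together yield the theorem of \cite{ABDM}.

Later practical existence theorems cover infinitely many variables and Banach-valued functions. The treatment of unknown anisotropy in \cite{ABDM2} and in the survey \cite{ABDM3} is again based on compressed sensing. Unregularized losses over specially designed classes of tanh networks appear in \cite{ADM,ABW}, with algebraic rates. Ingredient (1) has other proofs and refinements \cite{HR,BDJR}, most recently by entropic descent for flat unitary matrices \cite{BIK}. These are multiscale arguments for a two-sided estimate, and Theorem \ref{t:main} needs no result of this kind.

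The auxiliary lemmas are known in substance, and we prove them to keep the paper self-contained. Lemma \ref{l:approx} is Bernstein's classical argument. Lemma \ref{l:count} collects standard bounds for divisor sums; compare \cite{CD,KSU}. Lemma \ref{l:emul} follows the plan of \cite{OSZ} and uses Yarotsky's multiplication network \cite{Yar}. Sources for Theorem \ref{t:convex} are given in Appendix \ref{s:convex}.

\section{Learning Hilbert-valued functions with ReLU networks}

Logarithms are natural unless a base is shown. We write $A\lesssim B$ if $A\le cB$ for a universal constant $c$. Inequalities between multi-indices hold entry by entry.

\subsection{Setup}

Let $\varrho$ be the uniform probability measure on $\cU=[-1,1]^d$, and let $\cV$ be a real separable Hilbert space. Fix a subspace $\cV_h\subseteq\cV$ with basis $\varphi_1,\dots,\varphi_K$ and orthogonal projection $\cP_h$. The sample points $\mathbf y_1,\dots,\mathbf y_m$ are independent with law $\varrho$. For a continuous function $g$ on $\cU$ with values in $\cV$ (or in $\bbR$), put
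\[
\nm{g}_{L^2}^2=\int_\cU\nm{g}_\cV^2\,\mathrm d\varrho,\qquad
\nm{g}_{L^\infty}=\max_{\cU}\nm{g}_\cV,\qquad
\nm{g}_m^2=\frac1m\sum_{i=1}^m\nm{g(\mathbf y_i)}_\cV^2 .
\]
For a finite family $z=(z_\nu)$ in $\cV$, put $\nm{z}_{1}=\sum_\nu\nm{z_\nu}_\cV$.

\subsection{DNNs}

A ReLU network $\Phi:\bbR^d\to\bbR^K$ is a composition of affine maps in which $\sigma(t)=\max\{t,0\}$ is applied entrywise between consecutive maps. We identify a network with its weights and biases. It defines the function
\[
f_\Phi(\mathbf y)=\sum_{k=1}^K(\Phi(\mathbf y))_k\,\varphi_k .
\]
For a class $\cN$ of networks, $\mathrm{depth}(\cN)$ counts hidden layers, $\mathrm{size}(\cN)$ is the largest number of nonzero weights and biases, and $\mathrm{param}(\cN)$ counts the weights and biases that vary over $\cN$.

\subsection{Problem statement}

We observe
\begin{equation}\label{data}
d_i=f(\mathbf y_i)+n_i\in\cV_h,\qquad i=1,\dots,m,
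\end{equation}
where the errors $n_i\in\cV$ are arbitrary.

\begin{problem}\label{prob}
Without knowledge of $f$, choose a class $\cN$, a regularizer $\cJ:\cN\to[0,\infty)$ and $\lambda\ge0$ so that $\nm{f-f_{\hat\Phi}}_{L^2}$ is small for every minimizer $\hat\Phi$ of
\begin{equation}\label{train}
\min_{\Phi\in\cN}\ \sqrt{\frac1m\sum_{i=1}^m\nm{f_\Phi(\mathbf y_i)-d_i}_\cV^2}+\lambda\cJ(\Phi).
\end{equation}
\end{problem}

\section{Holomorphy, hidden anisotropy and approximation on boxes}

\subsection{Holomorphy and hidden anisotropy}

For $\rho=(\rho_1,\dots,\rho_d)$ with all $\rho_j>1$, the Bernstein polyellipse is
\[
\cE_\rho=\prod_{j=1}^d\left\{\tfrac12(\zeta+\zeta^{-1}):\zeta\in\mathbb C,\ 1\le|\zeta|\le\rho_j\right\}.
\]
Let $\cB(\rho)$ be the set of $f:\cU\to\cV$ that extend holomorphically to $\cE_\rho$, with values of norm at most one in the complexification of $\cV$. Throughout,
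\[
a_j=\log\rho_j,\qquad \bar a=(a_1\cdots a_d)^{1/d}.
\]

\begin{definition}[Hidden anisotropy \cite{ABDM}]
For $\gamma,\epsilon>0$, the class $\HA(\gamma,\epsilon,d)$ is the union of the sets $\cB(\rho)$ over all $\rho$ such that
\begin{equation}\label{HA}
\frac{\bar a}{d+1}\left(\frac{d!}{1+\epsilon}\right)^{1/d}\ge\gamma .
\end{equation}
\end{definition}

Since $(d!)^{1/d}\le(d+1)/2$, condition \eqref{HA} implies $\gamma\le\bar a/2$.

\subsection{Polynomial approximation on boxes}

A \emph{box} is a set $S=\{\nu\in\bbN_0^d:\nu\le\mu\}$ with $\mu\in\bbN_0^d$. It has $\prod_j(\mu_j+1)$ elements. A \emph{polynomial on $S$} is a combination of the monomials $\mathbf y^\nu$, $\nu\in S$, with coefficients in $\cV$. As in \cite{ABDM}, the error bound starts to apply once polynomial approximation has reached its exponential rate.

\begin{definition}\label{d:threshold}
A number $\bar s\ge1$ is a \emph{threshold} for $(\rho,\gamma)$ if, for every real $s\ge\bar s$ and every $f\in\cB(\rho)$, there are a box $S$ with $|S|\le s$ and a polynomial $p$ on $S$ such that
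\[
\nm{f-p}_{L^\infty}\le\exp(-\gamma s^{1/d}).
\]
\end{definition}

\begin{lemma}\label{l:approx}
If \eqref{HA} holds, then $\bar s=(T_*/\bar a)^d$ is a threshold for $(\rho,\gamma)$, where
\[
T_*=4\max_ja_j+6\sum_{j=1}^d\log\coth(a_j/6).
\]
\end{lemma}

The proof is in Appendix \ref{ss:approx}. Our theorems hold for every threshold. The next remark serves only to match their range of $m$ with that of \cite{ABDM}.

\begin{remark}\label{r:threshold}
The number $\bar s(d,\epsilon,\rho)$ of \cite{ABDM} is also a threshold. It is specified in \cite[App.~B.3]{ABDM} as follows. Let $\alpha=(1+\epsilon)^{-1/d}$, and define the increasing function $T=T(s)$ by $s=\prod_j(1+T/a_j)$. Then $\bar s(d,\epsilon,\rho)$ is chosen so that, for all $T\ge T(\bar s)$, the Legendre series truncated to $\{\nu:\sum_ja_j\nu_j\le T\}$ has uniform error at most $\exp(-\alpha(T+\sum_ja_j))$. This index set lies in the box with corner $\mu_j=\lfloor T/a_j\rfloor$, which has at most $s$ elements. Moreover,
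\[
\alpha\Big(T+\sum_ja_j\Big)\ge\alpha\prod_j(T+a_j)^{1/d}=\alpha\bar a\,s^{1/d}\ge\gamma s^{1/d}.
\]
\end{remark}

\section{Main result}

With $c_0$ a universal constant, the oversampling factor of \cite{ABDM} is
\begin{equation}\label{Ldef}
\cL=c_0\log(2m)\Big(\log(2m)\min\{\log(2m)+d,\ \log(2m)\log(2d)\}+\log(\varepsilon^{-1})\Big).
\end{equation}
Put $\tm=m/\cL$ and
\[
\Delta=\min\left\{2^{1+d/2}\tm^{3/2},\ \E^2\Big(\frac{\tm}{2^d}\Big)^{1+\frac{\log d}{2\log2}},\ \frac{\tm^{1/2}\big(\log\tm+(d+1)\log2\big)^{d-1}}{2^{d/2-1}(d-1)!}\right\}.
\]
No error bound is asserted, here or in \cite{ABDM}, when $\tm<2^d$. We therefore assume $\tm\ge2^d$.

\begin{theorem}\label{t:main}
There are universal constants $c_0,c_1,c_2,c_3>0$ with the following property. Given $d,m\ge1$, $0<\epsilon,\varepsilon<1$ and $\gamma>0$, there exist

\emph{(a)} a class $\cN$ of ReLU networks $\bbR^d\to\bbR^K$ with $\mathrm{param}(\cN)\le K\Delta$ and
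\begin{align*}
\mathrm{depth}(\cN)&\le c_1(1+d\log d)(1+\log\tm)\Big((\tm/2^d)^{1/2}+\log\Delta+\gamma\tm^{1/(2d)}\Big),\\
\mathrm{size}(\cN)&\le c_2d\Big(d\,\tm/2^d+\big((\tm/2^d)^{1/2}+d\Delta\big)\big(\log\tm+\log\Delta+\gamma\tm^{1/(2d)}\big)\Big)+K\Delta,
\end{align*}

\emph{(b)} a regularizer $\cJ$ that is a norm of the trainable parameters, and

\emph{(c)} a parameter $\lambda>0$ depending only on $\tm$,

\noindent
for which the following event has probability at least $1-\varepsilon$. For every $f\in\HA(\gamma,\epsilon,d)$ and all data \eqref{data}, every minimizer $\hat\Phi$ of \eqref{train} obeys
\begin{equation}\label{errbd}
\nm{f-f_{\hat\Phi}}_{L^2}\le c_3(E_1+E_2+E_3),
\end{equation}
provided $\tm\ge2^d\bar s^2$. Here $f\in\cB(\rho)$ with $\rho$ as in \eqref{HA}, $\bar s$ is any threshold for $(\rho,\gamma)$, and
\[
E_1=\exp\big(-\gamma\tm^{1/(2d)}/\sqrt2\big),\qquad
E_2=\Big(\frac1m\sum_{i=1}^m\nm{n_i}_\cV^2\Big)^{1/2},\qquad
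E_3=\nm{f-\cP_hf}_{L^\infty}.
\]
\end{theorem}

This is the main theorem of \cite{ABDM}, and it solves Problem \ref{prob}. The proof, in Appendix \ref{s:proof}, gives more. One may take $c_3=12$ and any $\lambda\in[0,\lambda_0]$, where
\[
\lambda_0=\frac{1}{24\sqrt{\tm}}.
\]
The choice $\lambda=0$ amounts to minimizing the usual mean squared error. Also, $\cL$ may be replaced by any number satisfying
\begin{equation}\label{Lweak}
\cL\ge12\log(2m/\varepsilon).
\end{equation}
The factor \eqref{Ldef} satisfies \eqref{Lweak} when $c_0\ge40$, because $\log(2m)$ and $\log(2d)$ are at least $\log2$, and so
\begin{equation}\label{Llower}
\cL\ge c_0\log2\,\big(\log^3(2m)+\log(\varepsilon^{-1})\big)\ge c_0(\log2)^3\log(2m/\varepsilon).
\end{equation}

As in \cite{ABDM}, the hidden layers are fixed and emulate the Legendre polynomials of a hyperbolic cross. Only the output layer is trained. We require its nonzero weights to lie in one box, which the training selects. Thus \eqref{train} is solved by taking the best of at most $\tm$ convex problems. The restriction can be lifted if the original factor \eqref{Ldef} is kept.

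\begin{theorem}\label{t:convex}
For $c_0$ a sufficiently large universal constant, Theorem \ref{t:main} also holds with the same hidden layers, unrestricted output weights, the same norm $\cJ$, $\lambda=\lambda_0$ and $c_3=54$. In this case \eqref{train} is a convex problem.
\end{theorem}

This is proved in Appendix \ref{s:convex}.

\section{Conclusion}

In finite dimensions, hidden anisotropy amounts to a choice among at most $m$ tensor-product spaces, and least squares can make this choice from the data. This accounts for the practical existence theorem of \cite{ABDM} without sparse recovery. The argument is specific to the exponential rate in that theorem. We make no claim about the dimension-independent algebraic rates of \cite{ABDM2}, which use more general index sets, or about networks in which all layers are trained.

\appendix

\section{Proof of Theorem \ref{t:main}}\label{s:proof}

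\subsection{Polynomial approximation error on a box}\label{ss:approx}

\begin{proof}[Proof of Lemma \ref{l:approx}]
The periodic function $F(\theta)=f(\cos\theta_1,\dots,\cos\theta_d)$ is holomorphic and bounded by one on $\{|\mathrm{Im}\,\theta_j|<a_j\text{ for all }j\}$. Shifting contours shows that its Fourier coefficients satisfy
\[
\nm{F_k}_\cV\le\exp\Big(-\sum_ja_j|k_j|\Big),\qquad k\in\mathbb Z^d.
\]
Let $T=\bar as^{1/d}\ge T_*$ and $r_j=\lfloor T/a_j\rfloor\ge1$, so that $\prod_jr_j\le s$. Keep the terms with $|k_j|<r_j$ for all $j$. As $F$ is $\cV$-valued for real $\theta$ and even in each variable, their sum is a combination of products $\prod_j\cos(k_j\theta_j)$ with coefficients in $\cV$. In the variables $y_j=\cos\theta_j$, it is thus a polynomial $p$ on the box $\{\nu:\nu_j<r_j\text{ for all }j\}$. Every discarded $k$ has $\sum_ja_j|k_j|\ge T-\max_ja_j$. Using $\sum_{n\in\mathbb Z}\E^{-a|n|/3}=\coth(a/6)$, we get
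\[
\nm{f-p}_{L^\infty}\le\E^{-\frac23(T-\max_ja_j)}\sum_{k\in\mathbb Z^d}\E^{-\frac13\sum_ja_j|k_j|}=\E^{-2T/3+T_*/6}\le\E^{-T/2}.
\]
Since $\gamma\le\bar a/2$, this is at most $\exp(-\gamma s^{1/d})$.
\end{proof}

\subsection{Counting boxes}

From now on $\cL$ is any number satisfying \eqref{Lweak}, and
\[
s=(\tm/2^d)^{1/2}\ge1,\qquad
\Lambda=\Big\{\nu\in\bbN_0^d:\prod_j(\nu_j+1)\le s\Big\},\qquad N=|\Lambda|.
\]
We do not round $s$. Note that $E_1=\exp(-\gamma s^{1/d})$. Call a box \emph{small} if it has at most $s$ elements. The small boxes are those whose corner lies in $\Lambda$. So there are exactly $N$ of them, and each is contained in $\Lambda$.

\begin{lemma}\label{l:count}
We have $N\le\tm\le m$ and $N\le\Delta$.
\end{lemma}

\begin{proof}
In terms of $s$, we have $\tm=2^ds^2$ and
\[
\Delta=\min\left\{2\cdot4^ds^3,\ \E^2s^{2+\log_2d},\ \frac{2s\,(2\log s+(2d+1)\log2)^{d-1}}{(d-1)!}\right\}.
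\]
As $\cL\ge1$, it suffices to show that
\[
N\le\min\left\{2^ds^2,\ s^{1+\log_2d},\ \frac{s\,(\log s+d-1)^{d-1}}{(d-1)!}\right\}.
\]
Here $N$ counts the $k\in\bbN^d$ with $k_1\cdots k_d\le s$. First, $N\le\sum_{k\in\bbN^d}s^2/(k_1\cdots k_d)^2=s^2(\pi^2/6)^d$. Second, a positive integer at most $s$ has at most $\log_2s$ prime factors, counted with multiplicity. It therefore has at most $d^{\log_2s}=s^{\log_2d}$ ordered factorizations into $d$ factors.

The third bound is clear for $d=1$. For $d\ge2$, summing over $k_d$ gives $N\le s\sum1/(k_1\cdots k_{d-1})$, where the sum runs over $k_1\cdots k_{d-1}\le s$. Let $H_n=\sum_{i=1}^n1/i$. The sum is the total volume of the disjoint cells $\prod_{j<d}(H_{k_j-1},H_{k_j}]$. Since $H_n\le1+\log n$, these lie in the simplex $\{u\in[0,\infty)^{d-1}:\sum_ju_j\le\log s+d-1\}$, whose volume is $(\log s+d-1)^{d-1}/(d-1)!$.
\end{proof}

\subsection{Sampling on pairs of boxes}

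Let $P_n$ be the Legendre polynomial with $P_n(1)=1$, and let $P_\nu(\mathbf y)=\prod_jP_{\nu_j}(y_j)$. The $P_\nu$ are orthogonal for $\varrho$, and
\[
\nm{P_\nu}_{L^\infty}=1,\qquad\nm{P_\nu}_{L^2}^{-2}=\omega_\nu:=\prod_j(2\nu_j+1).
\]
For $z\in\cV^\Lambda$ and $S\subseteq\Lambda$, write $p_z=\sum_{\nu\in\Lambda}z_\nu P_\nu$ and $\omega(S)=\sum_{\nu\in S}\omega_\nu$. Orthogonality and the Cauchy--Schwarz inequality give
\begin{equation}\label{CS}
\sum_{\nu\in S}\nm{z_\nu}_\cV\le\omega(S)^{1/2}\nm{p_z}_{L^2}.
\end{equation}
Because $1+3+\dots+(2n-1)=n^2$, every box has $\omega(S)=|S|^2$. Hence
\begin{equation}\label{twobox}
\omega(S\cup S')\le2s^2\le\tm\qquad\text{for all small boxes }S,S'.
\end{equation}

We use the matrix Chernoff inequality in the following form \cite[Thm.~1.1]{Tro}. If $v_1,\dots,v_m$ are independent random vectors in $\bbR^n$ with $\bbE v_iv_i^\top=I$ and $\nm{v_i}_2^2\le B$, then for $0<t<1$,
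\begin{equation}\label{chernoff}
\bbP\Big(\lambda_{\min}\Big(\frac1m\sum_{i=1}^mv_iv_i^\top\Big)\le1-t\Big)\le n\Big(\frac{\E^{-t}}{(1-t)^{1-t}}\Big)^{m/B}\le n\,\E^{-t^2m/(2B)}.
\end{equation}

\begin{lemma}\label{l:sample}
With probability at least $1-\varepsilon$, every $z\in\cV^\Lambda$ supported in a union of two small boxes satisfies $\nm{p_z}_{L^2}\le2\nm{p_z}_m$.
\end{lemma}

\begin{proof}
Fix small boxes $S,S'$ and let $v_i=(\sqrt{\omega_\nu}P_\nu(\mathbf y_i))_{\nu\in S\cup S'}$. By \eqref{twobox}, we may apply \eqref{chernoff} with $B=2s^2$, $n\le N$ and $t=3/4$. Outside an event of probability at most $N\E^{-m/(8s^2)}$, we obtain $\nm{p}_{L^2}^2\le4\nm{p}_m^2$ for all real $p\in\mathrm{span}\{P_\nu:\nu\in S\cup S'\}$. Summing over the coordinates in an orthonormal basis of $\cV$ extends this to coefficients in $\cV$. There are $N^2$ pairs $(S,S')$, and $m/(8s^2)=2^d\cL/8\ge3\log(2m/\varepsilon)$. Since $N\le m$, the total failure probability is at most $m^3(\varepsilon/(2m))^3\le\varepsilon$.
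\end{proof}

\subsection{Emulation of the Legendre polynomials}

\begin{lemma}\label{l:emul}
Let $0<\delta<1$ and $b=\log(4d/\delta)$. There is a ReLU network of depth $\lesssim(s+b)\log(4ds)$ and size $\lesssim ds^2+dNb$ whose outputs $Q_\nu:\cU\to[-1,1]$, $\nu\in\Lambda$, satisfy $Q_0=1$ and $\nm{Q_\nu-P_\nu}_{L^\infty}\le\delta$.
\end{lemma}

\begin{proof}
The hat function $\chi(t)=2\sigma(t)-4\sigma(t-\frac12)$ maps $[0,1]$ to itself and satisfies $4t(1-t)=\chi(t)+\chi(t)(1-\chi(t))$ there. Let $\chi_l$ be its $l$th iterate. Iterating the identity gives
\[
\mathrm{sq}_n(t):=t-\sum_{l=1}^n4^{-l}\chi_l(t)=t^2+4^{-n}\chi_n(t)(1-\chi_n(t))\in[0,1].
\]
So $\mathrm{sq}_n(|u+v|/2)-\mathrm{sq}_n(|u-v|/2)$ maps $[-1,1]^2$ to $[-1,1]$ and is within $4^{-n}$ of $uv$. For any $\tau\le1/2$, this gives a multiplication \emph{gate} of accuracy $\tau$, with bounded width and with depth and size $\lesssim\log(1/\tau)$. If its inputs approximate two numbers in $[-1,1]$ with errors $e$ and $e'$, its output approximates their product with error at most $e+e'+\tau$.

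We build the network in rounds, each consisting of parallel copies of one gate or of a linear map. After each round we clip all values to $[-1,1]$ by the layer $t\mapsto\sigma(t+1)-\sigma(t-1)-1$. This does not increase errors, and it ensures that depths and sizes add, up to a constant factor.

\emph{Powers.} For each coordinate $y$, start from $1$ and $y$. In round $r=1,\dots,\lceil\log_2s\rceil$, form $y^n=y^{\lfloor n/2\rfloor}y^{\lceil n/2\rceil}$ for $0\le n\le2^r$, with gates of accuracy $\tau=\delta/(4ds3^s)$. The error after round $r$ is at most $(2^r-1)\tau\le2s\tau$. In total this uses $\lesssim ds$ gates, each of depth and size $\lesssim s+b$.

\emph{Univariate polynomials.} By the recurrence $(n+1)P_{n+1}=(2n+1)yP_n-nP_{n-1}$, the absolute values of the monomial coefficients of $P_n$ sum to at most $3^n$. One linear map of size $\lesssim ds^2$ thus yields all $P_n(y_j)$, $n\le s-1$, with error at most $3^s\cdot2s\tau=\delta/(2d)$.

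\emph{Tensor products.} For each $\nu\ne0$, pad the $d$ factors of $P_\nu$ with ones to a power of two and multiply them in a binary tree, with gates of accuracy $\delta/(4d)$. The tree has $\lceil\log_2d\rceil$ rounds and fewer than $2d$ gates, each of depth and size $\lesssim b$. Its error is at most $d\cdot\delta/(2d)+2d\cdot\delta/(4d)=\delta$.

Adding the costs, and using $s\le2\lfloor s\rfloor\le2N$, gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}\label{ss:mainproof}

\begin{proof}
\textit{Step 1: the class.} Take $Q_\nu$ from Lemma \ref{l:emul} with $\delta=\lambda_0E_1/2$, and write $q_z=\sum_{\nu\in\Lambda}z_\nu Q_\nu$. Then
\begin{equation}\label{pq}
\nm{p_z-q_z}_{L^\infty}\le\delta\nm{z}_1 .
\end{equation}
Append a last hidden layer with the $N$ nonnegative neurons $1$ and $1+Q_\nu$, $\nu\ne0$. For $z\in\cV_h^\Lambda$, the identity
\[
q_z=\Big(z_0-\sum_{\nu\ne0}z_\nu\Big)+\sum_{\nu\ne0}z_\nu(1+Q_\nu)
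\]
shows that $q_z=f_{\Phi_z}$ on $\cU$, for a network $\Phi_z$ with no output bias whose $KN$ output weights are an invertible linear function of $z$. Define
\[
\cN=\{\Phi_z:z\in\cV_h^\Lambda\text{ is supported in a small box}\},\qquad\cJ(\Phi_z)=\nm{z}_1,
\]
and let $0\le\lambda\le\lambda_0$. This gives (b), and $\lambda=\lambda_0$ gives (c).

\medskip\noindent
\textit{Step 2: a competitor.} Since $s\ge\bar s$, there are a small box $S$ and a polynomial $p$ on $S$ with $\nm{f-p}_{L^\infty}\le E_1$. Write $\cP_hp=p_x$, where $x\in\cV_h^\Lambda$ is supported in $S$. Then $\nm{f-p_x}_{L^\infty}\le E_1+E_3$. Also $\nm{p_x}_{L^2}\le\nm{p}_{L^\infty}\le2$, so $\nm{x}_1\le2\sqrt{\tm}$ by \eqref{CS} and \eqref{twobox}. Hence \eqref{pq} gives
\begin{equation}\label{comp}
\nm{f-q_x}_{L^\infty}\le2E_1+E_3 .
\end{equation}
The data term of \eqref{train} at $\Phi_x$ is therefore at most $R:=2E_1+E_2+E_3$. If $\hat\Phi=\Phi_{\hat z}$ is a minimizer, its data term is at most $R+\lambda(\nm{x}_1-\nm{\hat z}_1)$. By the triangle inequality, $w=\hat z-x$ satisfies
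\begin{equation}\label{basic}
\nm{q_w}_m\le2R+\lambda(\nm{x}_1-\nm{\hat z}_1)\le2R+\lambda\nm{w}_1 .
\end{equation}

\medskip\noindent
\textit{Step 3: the error bound.} Assume the event of Lemma \ref{l:sample}, which depends on neither $f$ nor the noise. The vector $w$ is supported in two small boxes, so $\nm{w}_1\le\sqrt{\tm}\nm{p_w}_{L^2}$ by \eqref{CS} and \eqref{twobox}. With \eqref{pq} and \eqref{basic}, this gives
\[
\nm{p_w}_{L^2}\le2\nm{p_w}_m\le4R+2(\lambda+\delta)\nm{w}_1\le4R+\tfrac18\nm{p_w}_{L^2}.
\]
Thus $\nm{p_w}_{L^2}\le\frac{32}7R$, and $\nm{q_w}_{L^2}\le(1+\frac1{48})\nm{p_w}_{L^2}\le5R$ by \eqref{pq}. Adding \eqref{comp}, we obtain $\nm{f-f_{\hat\Phi}}_{L^2}\le6R$. This proves \eqref{errbd} with $c_3=12$.

\medskip\noindent
\textit{Step 4: depth, size and parameters.} By Lemma \ref{l:count}, the output layer has $KN\le K\Delta$ weights. These are the only trainable ones. Put $\Gamma=\gamma\tm^{1/(2d)}$. Since $\tm=2^ds^2\ge2ds$, we have $\log(4ds)\le1+\log\tm$ and
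\[
b=\log(192\,d\sqrt{\tm})+\gamma s^{1/d}\lesssim\log\tm+\Gamma\lesssim d(s+\Gamma).
\]
By Lemma \ref{l:emul}, the hidden layers have depth $\lesssim d(1+\log\tm)(s+\Gamma)$ and size $\lesssim ds^2+d\Delta(\log\tm+\Gamma)$. As $d\le1+d\log d$ and $\Delta\ge1$, part (a) follows.
\end{proof}

\section{Proof of Theorem \ref{t:convex}}\label{s:convex}

Only Lemma \ref{l:sample} and Step 3 need to be replaced. The new lemma is an inequality of the type proved in \cite{SST}; a two-sided relative is \cite[Thm.~1.1]{BDJR}. We derive it by integrating the margin argument of \cite{SFBL} over all levels. The random averages in that argument, due to Maurey, also underlie the restricted isometry proofs of \cite{HR,CDTW}. Here a one-sided bound with a crude constant suffices, so each level can be treated on its own. The last step is the usual cone argument for the square-root LASSO \cite{BCW,ABB}. In the orthonormal Legendre basis, our $\cJ$ is the weighted $\ell^1$-norm of \cite{RW}, whereas \cite{ABDM} uses the unweighted one.

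\subsection{A sampling inequality without support restrictions}

Recall Hoeffding's inequality: an average of $k$ independent variables in $[-1,1]$ differs from its mean by more than $t$ with probability at most $2\E^{-kt^2/2}$.

\begin{lemma}\label{l:margin}
Let $\ell=\log(2m)$ and $\eta=\big((4\ell^2\log(4N)+\log(\varepsilon^{-1}))/m\big)^{1/2}$. With probability at least $1-\varepsilon$,
\[
\nm{p_z}_{L^2}^2\le36\big(\nm{p_z}_m^2+\eta^2\nm{z}_1^2\big)\qquad\text{for all }z\in\cV^\Lambda .
\]
\end{lemma}

\begin{proof}
Let $\varrho_m$ be the empirical measure of the sample. For a fixed measurable $A\subseteq\cU$, we have $\bbE\,\E^{-m\varrho_m(A)}=(1-(1-\E^{-1})\varrho(A))^m\le\E^{-m\varrho(A)/2}$. By Markov's inequality,
\begin{equation}\label{sets}
\varrho(A)\le2\varrho_m(A)+2u/m
\end{equation}
fails with probability at most $\E^{-u}$. For $k\ge1$, put $t_k=\sqrt{2\ell/k}$ and $u_k=k\log(4N)+\log(\varepsilon^{-1})$. There are at most $(2N)^k$ sets of the form
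\[
A=\Big\{\mathbf y\in\cU:\Big|\frac1k\sum_{l=1}^k\xi_l(\mathbf y)\Big|>2t_k\Big\},\qquad\xi_1,\dots,\xi_k\in\{\pm P_\nu:\nu\in\Lambda\}.
\]
Since $\sum_{k\ge1}(2N)^k\E^{-u_k}=\varepsilon$, with probability at least $1-\varepsilon$ inequality \eqref{sets} holds with $u=u_k$ for all $k$ and all these sets. Fix such a sample.

Let $g=p_z$ with $z$ real and $\nm{z}_1=1$. Draw $\xi_1,\dots,\xi_k$ independently, each equal to $\mathrm{sign}(z_\nu)P_\nu$ with probability $|z_\nu|$. Their mean is $g$, and $2\E^{-kt_k^2/2}=1/m$. By Hoeffding's inequality, the resulting random set $A$ satisfies
\[
\mathbf 1_{\{|g(\mathbf y)|>3t_k\}}-\frac1m\le\bbP_\xi(\mathbf y\in A)\le\mathbf 1_{\{|g(\mathbf y)|>t_k\}}+\frac1m\qquad\text{for every }\mathbf y\in\cU .
\]
Averaging \eqref{sets} over $\xi$ therefore gives
\[
\varrho(|g|>3t_k)\le2\varrho_m(|g|>t_k)+(2u_k+3)/m .
\]
For $0<v\le1$, take $k=\lceil2\ell/v\rceil\le4\ell/v$. Then $v/2\le t_k^2\le v$, and so
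\[
\varrho(g^2>9v)\le2\varrho_m(g^2>v/2)+\frac1m\Big(\frac{8\ell\log(4N)}v+2\log(\varepsilon^{-1})+3\Big).
\]
Integrate this over $1/m\le v\le1$, and bound the left-hand side by one on $0<v<1/m$. As $|g|\le1$ and $8\ell^2\log(4N)\ge4$, we obtain
\[
\tfrac19\nm{g}_{L^2}^2\le4\nm{g}_m^2+\frac{8\ell^2\log(4N)+2\log(\varepsilon^{-1})+4}m\le4\nm{g}_m^2+4\eta^2 .
\]
By homogeneity, the lemma holds for real $z$. For $z\in\cV^\Lambda$, sum the real inequality over the coordinates $z_{\nu,j}$ in an orthonormal basis of $\cV$, and use Minkowski's inequality $\sum_j(\sum_\nu|z_{\nu,j}|)^2\le\nm{z}_1^2$.
\end{proof}

\subsection{Proof of Theorem \ref{t:convex}}

\begin{proof}
Let $\cN=\{\Phi_z:z\in\cV_h^\Lambda\}$ and $\lambda=\lambda_0$. Steps 1, 2 and 4 of Appendix \ref{ss:mainproof} apply unchanged. Since $\log(4N)\le2\ell$, \eqref{Llower} gives $\eta^2\le12/(c_0\tm)$. For $c_0\ge12\cdot48^2$ we thus have $\eta+\delta\le\lambda$.

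Put $D=\nm{q_w}_m+\lambda\nm{w}_1$. On the event of Lemma \ref{l:margin}, \eqref{pq} gives $\nm{p_w}_{L^2}\le6D$. Since $x$ is supported in $S$,
\[
\nm{x}_1-\nm{\hat z}_1\le2\sum_{\nu\in S}\nm{w_\nu}_\cV-\nm{w}_1 .
\]
Insert this into the first inequality of \eqref{basic}, and use \eqref{CS} with $\omega(S)\le\tm$. The result is
\[
D\le2R+2\lambda\sqrt{\tm}\,\nm{p_w}_{L^2}\le2R+D/2 .
\]
Hence $D\le4R$ and $\nm{q_w}_{L^2}\le6D+\delta\nm{w}_1\le\frac{13}2D\le26R$. Adding \eqref{comp} gives $\nm{f-f_{\hat\Phi}}_{L^2}\le27R\le54(E_1+E_2+E_3)$.
\end{proof}

\end{document}
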